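\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\title{Optimal Simplification Bounds for Risk Averse POMDPs\\ with Mismatched Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk averse agent that evaluates policies in a simplified POMDP needs to know how much the simplification can change the conditional value at risk (CVaR) of the return. Pariente and Indelman bounded this change through the total variation (TV) distance between two belief-MDP transition models. That distance can be maximal under an arbitrarily small sensor error, because the posteriors move, and the bounds are then trivial. We prove bounds that depend only on the one-step TV error $d_t$ in the joint law of the next state and observation. For horizon $H$, costs in $[0,1]$ and any simplified belief update, the CVaR at level $\alpha$ changes by at most $\varepsilon/\alpha$, where $\varepsilon=\sum_t(H-t)\E d_t$. More precisely, we find the exact set of possible values for every law of the simplified return and every error budget. We also prove a Hellinger-type bound that is optimal for $\alpha\le 1/2$. For Gaussian sensor errors it reduces the error amplification from $H/\alpha$ to $\sqrt{H/\alpha}$. Finally, we give finite-sample guarantees that use no densities over beliefs.
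\end{abstract}

\section{Introduction}
Autonomous agents act on noisy measurements, and their rare failures often matter more than their average performance. Accurate sensor and motion models can be too slow for online use, so policies are evaluated with cheaper ones. Safe operation then requires a bound on the risk that the cheaper model hides.

CVaR \cite{RU} is the mean of the worst $\alpha$-fraction of outcomes. It is a standard objective in risk averse planning \cite{Chow}, and its estimation is well understood \cite{Brown,WG}. When the state is observed, model error is controlled by simulation lemmas \cite{KS}, which extend to CVaR \cite{Zhao}. For POMDPs with expected costs, \cite{DKY,CI} bound the effect of model error through weak distances between belief transition models.

Simplification of the observation model was analyzed for expected costs in \cite{LY}. Pariente and Indelman \cite{PI24} introduced simplification for the CVaR of the return. Their main result (Theorem 4.6 there, with finite-sample version Theorem 5.4) bounds the gap between the CDFs of the original and simplified returns, and converts it to bounds on the value. They developed this approach in \cite{PI25,PI26a}. The latter also treats simplified observation models, and its bounds are again governed by the CDF gap. Different CVaR objectives are studied in \cite{PI26b,PI26c}.

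The return of a POMDP is a sum of posterior means. A change of model therefore changes the return of each trajectory as well as its probability, and the CDF gap need not tend to zero with the model error. This paper accounts for both effects together. Its contributions are the following.
\begin{itemize}
\item Two sharp inequalities for sums of conditional expectations under a change of measure (Theorems \ref{thm:tv} and \ref{thm:angle}).
\item Lower and upper bounds on the value under a general simplification, which converge as the state-level error vanishes (Theorem \ref{thm:main}). They are optimal for every law of the simplified return, at all risk levels simultaneously (Theorem \ref{thm:sharp}).
\item Optimal Hellinger-type bounds, which can remain informative when the accumulated TV error is far larger than $\alpha$ (Theorem \ref{thm:hell}).
\item Guarantees for estimated bounds (Theorem \ref{thm:sample}) that avoid belief transition densities, whose computation is the limitation stated in \cite{PI24}.
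\end{itemize}

\section{Preliminaries}
\subsection{Partially Observable Markov Decision Process}
A POMDP is a tuple $(X,A,Z,T,O,c,b_0)$ with standard Borel state, action and observation spaces. It evolves by $x_0\sim b_0$, $x_{t+1}\sim T(\cdot|x_t,a_t)$ and $z_{t+1}\sim O(\cdot|x_{t+1})$. The models may depend on $t$. The first action $a_0$ is fixed, and a policy chooses $a_t=\pi_t(h_t)$ from the history $h_t=z_{1:t}$. Randomized policies are included by appending an independent seed to each observation.

The belief $b_t$ is the law of $x_t$ given $h_t$, and $c(b,a)\triangleq\int c(x,a)b(dx)$. We take $c\in[0,1]$ and omit the deterministic cost at time $0$, so the return is
\[
R\triangleq\sum_{t=1}^H c(b_t,a_t)\in[0,H].
\]
In the notation of \cite{PI24}, the horizon is $T-k$ and our errors are in units of $2R_{max}$.

\subsection{Conditional Value-at-Risk}
Let $Y\in[0,H]$ have quantile function $q$. For $\alpha\in(0,1]$ \cite{RU},
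\begin{equation}\label{eq:cvar}
\CVaR_\alpha(Y)\triangleq\min_{l\in[0,H]}\Bigl\{l+\frac1\alpha\E(Y-l)^+\Bigr\}=\frac1\alpha\int_{1-\alpha}^1q(u)\,du ,
\end{equation}
and the minimum is attained at a $(1-\alpha)$-quantile. We call $l\mapsto\E(Y-l)^+$ the stop-loss function of $Y$. We use two distances between probability measures,
\[
\TV(P_0,P_1)\triangleq\sup_E|P_0(E)-P_1(E)|,\qquad
\theta(P_0,P_1)\triangleq\arccos\int\sqrt{dP_0\,dP_1}.
\]
The second is the Bhattacharyya angle, the spherical form of the Hellinger distance.

\section{Problem Formulation}\label{sec:problem}
A \emph{simplified belief-MDP} draws $z_{t+1}$ from a kernel $P_s(\cdot|h_t)$ and holds beliefs $b^s_t=b^s_t(h_t)$, with $b^s_0=b_0$. Both are arbitrary measurable functions of the history, so the update need not be Bayesian. Let $\E_s$ denote expectation in this model, and set
\[
r_t\triangleq\sum_{j=1}^tc(b^s_j,a_j),\quad R^s\triangleq r_H,\quad
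Q(\alpha)\triangleq\CVaR_\alpha(R),\quad Q_s(\alpha)\triangleq\CVaR_\alpha(R^s).
\]
We suppress $\pi,b_0,a_0$ in the notation. The V function is the case $a_0=\pi_0$. The same policy is run in both models. It may be a feedback $\pi(b^s_t)$ on the simplified belief, which is what an agent without the expensive model executes. We want to bound $Q(\alpha)$ by quantities computed in the simplified model.

At history $h_t$, compare two laws of the next state and observation:
\[
J(dx',dz)\triangleq\int b^s_t(dx)T(dx'|x,a_t)O(dz|x'),\qquad
J_s(dx',dz)\triangleq P_s(dz|h_t)\,b^s_{t+1}(h_t,z)(dx').
\]
The local and total errors are
\begin{equation}\label{eq:eps}
d_t\triangleq\TV(J,J_s),\qquad \varepsilon\triangleq\sum_{t=0}^{H-1}(H-t)\,\E_sd_t .
\end{equation}
Two special cases will be used.

\emph{Simplified POMDP.} Here $T,O$ are replaced by $T_s,O_s$, and $b^s_t$ is the resulting posterior. Let $K(x,a)$ and $K_s(x,a)$ be the laws of $(x',z)$ given $(x,a)$ in the two POMDPs, and let $\Delta(x,a)$ be their TV distance. Convexity of TV gives
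\begin{equation}\label{eq:state}
\E_sd_t\le\E_s\Delta(x_t,a_t).
\end{equation}

\emph{Observed state.} Here $z_t=x_t$ and $b_t^s$ is the point mass at $z_t$. The setting of \cite{PI24}, with two arbitrary belief transition models and a policy on beliefs, is obtained by taking the belief as the state. Their belief-level distance $\Delta^s$ is then $2d_t$.

In our units, the upper bound of \cite{PI24} is
\begin{equation}\label{eq:old}
Q(\alpha)\le\frac{\alpha-\epsilon_B}{\alpha}Q_s(\alpha-\epsilon_B)+\frac{\epsilon_B}{\alpha}H
\qquad\text{if }\ \epsilon_B\triangleq\sum_{t=0}^{H-1}\E_s\Delta^s(b^s_t,a_t)<\alpha,
\end{equation}
and it is $H$ otherwise. (The sums in \cite{PI24} omit the first transition. It must be included, as the case $H=1$ shows, and we include it in all comparisons.) The next theorem shows that \eqref{eq:old} cannot be repaired by a better estimate of the CDF gap, or by substituting the state-level error for $\epsilon_B$.

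\begin{theorem}\label{thm:limits}
Let $\alpha\le1/2$. There are two-state POMDPs, in which only the first observation is simplified, with the following properties.
\begin{enumerate}
\item For any given $\zeta\in(0,1/2]$, we have $d_0=\zeta$, $Q_s(\alpha)=H/2$ and $Q(\alpha)=H/2+H\zeta$. However, $\epsilon_B=2$ and the CDFs of $R$ and $R^s$ differ by $1/2$.
\item For any given $M>0$, we have $Md_0<\alpha$, and \eqref{eq:old} is false with $Md_0$ in place of $\epsilon_B$.
\end{enumerate}
\end{theorem}
Appendix \ref{app:problem} contains the proof.

\section{Bounds for the V and Q functions}
Section \ref{sec:cvar} proves two inequalities that involve no POMDP structure. Section \ref{sec:value} applies them to the value function.

\subsection{Theoretical CVaR bounds}\label{sec:cvar}
Fix a measurable space, sub-$\sigma$-algebras $\mathcal F_1\subset\dots\subset\mathcal F_n$, and random variables $c_t\in[0,\gamma_t]$, which need not be adapted. Let $\Gamma\triangleq\sum_t\gamma_t>0$. For a probability measure $P$ define
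\[
R^P\triangleq\sum_{t=1}^n\E_P[c_t|\mathcal F_t],\qquad
S_P(l)\triangleq\E_P(R^P-l)^+,\qquad
\Lambda_P\triangleq\alpha\,\CVaR^P_\alpha(R^P).
\]

\begin{theorem}\label{thm:tv}
For all $P_0,P_1$ and $l\in\mathbb R$,
\[
|S_{P_1}(l)-S_{P_0}(l)|\le\Gamma\,\TV(P_0,P_1).
\]
\end{theorem}

\begin{theorem}\label{thm:angle}
For all $P_0,P_1$ and $\alpha\le1/2$,
\[
\Bigl|\arcsin\sqrt{\Lambda_{P_1}/\Gamma}-\arcsin\sqrt{\Lambda_{P_0}/\Gamma}\Bigr|\le\theta(P_0,P_1).
\]
For every $\alpha\in(0,1]$ the inequality holds with both arcsines removed.
\end{theorem}
Appendix \ref{app:cvar} contains the proofs. These are the classical inequalities for the probability of a single fixed event. Thus the change of all $n$ conditional expectations costs nothing in the constants.

For $n=1$, $S_P(l)$ is a supremum of linear functions of $P$ and Theorem \ref{thm:tv} is known; compare the nonexpansiveness result of Renault and Venel \cite{RV}. For $n\ge2$ this convexity is lost. Changing the measure and the posteriors in separate steps gives the constant $3$, as in the bound on belief transition models in \cite{CI}. We instead move $P$ continuously. The derivative of $S_P(l)$ is represented by
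\begin{equation}\label{eq:phi}
\phi\triangleq(R^P-l)^++\sum_{t=1}^nP(R^P>l\,|\,\mathcal F_t)\,\bigl(c_t-\E_P[c_t|\mathcal F_t]\bigr).
\end{equation}
Correction terms of this form are standard in semiparametric statistics \cite{Newey}. The new step is to bound the range and the second moment of $\phi$ (Theorem \ref{thm:phi}). A large positive correction requires a small conditional cost. Once too many conditional costs are small, the return can no longer reach $l$, and all later corrections vanish.

\subsection{Theoretical value function bounds}\label{sec:value}
We first compare the two stop-loss functions. Denote
\[
G(l)\triangleq\sum_{t=0}^{H-1}\E_s\min\bigl\{(H-t)d_t,\ (r_t+H-t-l)^+\bigr\}\le\varepsilon .
\]
Errors at histories from which the return cannot exceed $l$ do not contribute to $G(l)$.

\begin{theorem}\label{thm:stoploss}
For every simplified belief-MDP and $l\in\mathbb R$,
\begin{equation}\label{eq:stoploss}
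|\E(R-l)^+-\E_s(R^s-l)^+|\le G(l).
\end{equation}
If the state is observed, then also
\begin{equation}\label{eq:cdf}
|P(R\le l)-P_s(R^s\le l)|\le\sum_{t=0}^{H-1}\E_s\bigl[d_t1_{r_t\le l<r_t+H-t}\bigr].
\end{equation}
\end{theorem}
Appendix \ref{app:value} contains the proofs for this subsection. The right side of \eqref{eq:cdf} is at most half of the bound $\sum_t\E_s[\Delta^s1_{r_t\le l}]$ in Theorem 4.4 of \cite{PI24}, so the value bounds derived there are retained. Inequality \eqref{eq:stoploss} is the one that survives a mismatch of beliefs.

Let $q$ be the quantile function of $R^s$. For a budget $e\ge0$ define two random variables.
\begin{itemize}
\item $Y^L_e\triangleq\min(R^s,y^*)$, where $\E_s(R^s-y^*)^+=e$. If $e\ge\E_sR^s$, take $y^*=0$.
\item $Y^U_e$ has quantile function $q$ on $(0,u^*]$ and $H$ on $(u^*,1)$, where $\int_{u^*}^1(H-q)=e$. If $e\ge H-\E_sR^s$, take $u^*=0$.
\end{itemize}
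These are the extremal laws of a Wasserstein ball, used for confidence bounds by Liang and Luo \cite{LL}.

\begin{theorem}[Bounds for V and Q]\label{thm:main}
Denote
\begin{align*}
L_s&\triangleq\inf_{l\in[0,H]}\Bigl\{l+\tfrac1\alpha\bigl(\E_s(R^s-l)^+-G(l)\bigr)^+\Bigr\},\\
U_s&\triangleq\inf_{l\in[0,H]}\Bigl\{l+\tfrac1\alpha\bigl(\E_s(R^s-l)^++G(l)\bigr)\Bigr\}.
\end{align*}
For every simplified belief-MDP, $\alpha\in(0,1]$ and $e\ge\varepsilon$,
\[
\CVaR_\alpha(Y^L_e)\le L_s\le Q(\alpha)\le U_s\le\CVaR_\alpha(Y^U_e)=\min\Bigl\{H,\ Q_s(\alpha)+\frac e\alpha\Bigr\}.
\]
In particular, $|Q(\alpha)-Q_s(\alpha)|\le\varepsilon/\alpha$.
\end{theorem}

In the first example of Theorem \ref{thm:limits}, \eqref{eq:old} is trivial for every $\zeta$, while Theorem \ref{thm:main} gives an interval of width at most $2H\zeta/\alpha$. Since the theorem holds for every policy, the optimal values of the two models differ by at most $\sup_\pi\varepsilon/\alpha$.

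\begin{theorem}[Optimality]\label{thm:sharp}
Fix $H$ and a law $\nu$ on $[0,H]$. Consider all pairs of an original and a simplified POMDP with $R^s\sim\nu$.
\begin{enumerate}
\item For every $e\ge0$, each of $Y^L_e$ and $Y^U_e$ has the law of $R$ in some pair with $\varepsilon\le e$. The set of values of $Q(\alpha)$ over the pairs with $\varepsilon\le e$ is exactly $[\CVaR_\alpha(Y^L_e),\CVaR_\alpha(Y^U_e)]$.
\item If $e_0,\dots,e_{H-1}\ge0$ and $\sum_te_t\le\alpha(1-Q_s(\alpha)/H)$, then some pair has $\E_sd_t=e_t$ for all $t$ and $Q(\alpha)=Q_s(\alpha)+\varepsilon/\alpha$.
\end{enumerate}
\end{theorem}
By part 2, none of the weights $H-t$ in \eqref{eq:eps} can be lowered. The laws of $Y^L_e$ and $Y^U_e$ do not depend on $\alpha$. They therefore give the optimal bounds for every supremum of mixtures of CVaRs, which is the form of a law-invariant coherent risk measure \cite{Kusuoka}.

The uniform upper bound is necessarily trivial once $\varepsilon\ge\alpha H$, and many small errors can exhaust this budget. The next theorem addresses that regime.

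\begin{theorem}[Hellinger-type bounds for V and Q]\label{thm:hell}
For a simplified POMDP, let $\theta$ be any upper bound on the angle between the two laws of $(x_{0:H},z_{1:H})$.
\begin{enumerate}
\item Let $\alpha\le1/2$ and $\vartheta\triangleq\arcsin\sqrt{\alpha Q_s(\alpha)/H}$. Then
\[
\frac H\alpha\sin^2\bigl((\vartheta-\theta)^+\bigr)\le Q(\alpha)\le\frac H\alpha\sin^2\bigl(\min\{\vartheta+\theta,\arcsin\sqrt\alpha\}\bigr).
\]
For all $H$, $\theta$ and $Q_s(\alpha)\in[0,H]$, every value in this interval is attained.
\item For every $\alpha\in(0,1]$, $|\sqrt{Q(\alpha)}-\sqrt{Q_s(\alpha)}|\le\theta\sqrt{H/\alpha}$. Hence $|Q(\alpha)-Q_s(\alpha)|\le2H\theta/\sqrt\alpha$.
\item One may take $\theta^2=\sum_{t<H}\E_s\mathrm{KL}(K_s(x_t,a_t)\|K(x_t,a_t))$. If $\int\sqrt{dK\,dK_s}\ge\rho>0$ for all states, actions and times, one may take $\theta^2=2H\ln(1/\rho)$.
\end{enumerate}
\end{theorem}
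For example, suppose that the simplification shifts the mean of a Gaussian sensor by $\zeta\le1$ standard deviations. Then $\rho=e^{-\zeta^2/8}$, and the error per time step satisfies
\[
|Q(\alpha)-Q_s(\alpha)|/H\le\zeta\sqrt{H/\alpha}.
\]
Summing TV errors gives order $\zeta H/\alpha$ instead.

\section{Bound estimation}\label{sec:est}
\subsection{Q function estimator}
Simulate $C$ independent returns $R^s_1,\dots,R^s_C$ of the simplified belief-MDP and set, as in \cite{Brown},
\[
\hat Q\triangleq\min_{l\in[0,H]}\Bigl\{l+\frac1{\alpha C}\sum_{i=1}^C(R^s_i-l)^+\Bigr\}.
\]

\subsection{Error estimation}
Assume that a simplified rollout supplies numbers $\hat d_t\in[0,1]$ with $\E\hat d_t\ge\E_sd_t$. For a simplified POMDP, \eqref{eq:state} allows $\hat d_t=\Delta(x_t,a_t)$, or any upper bound on it in $[0,1]$ that was stored offline. Such a rollout simulates one state trajectory and does not call the original model. Let $\hat\varepsilon$ be the average of $\sum_{t<H}(H-t)\hat d_t$ over $CH$ independent rollouts.

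\subsection{Performance guarantees}
\begin{theorem}[Bound guarantees]\label{thm:sample}
Let $\alpha\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
|Q(\alpha)-\hat Q|\le\frac{\hat\varepsilon}{\alpha}+3H\sqrt{\frac{\ln(4/\delta)}{\alpha C}} .
\]
For a simplified POMDP, $\hat\varepsilon/\alpha$ may be replaced by $\min\{\hat\varepsilon/\alpha,\,2H\theta/\sqrt\alpha\}$.
\end{theorem}
Appendix \ref{app:est} contains the proof. The rate for $|Q_s-\hat Q|$ alone is known \cite{Brown,WG}. Up to logarithms, a statistical error $\eta H$ takes $H/(\alpha\eta^2)$ rollouts. Theorem 5.4 of \cite{PI24} uses $B^2H^2/(\alpha\eta)^2$ sampled beliefs, where $B$ bounds a ratio of belief densities that must also be evaluated.

The guarantees of \cite{PI24} concern the value of a particle belief MDP. Such values can be treated here too. Take the version in \cite[Definition 4]{CI}, in which the observation is drawn from the propagated particles. It is the belief-MDP of a POMDP with state $(x^1,\dots,x^N,I)$. The particles move independently and are observed, the index $I$ is fixed and hidden, $z\sim O(\cdot|x^I)$, and the cost is $c(x^I,a)$. The posterior of $I$ is the vector of normalized weights. When only $O$ is simplified, Theorem \ref{thm:sample} therefore holds for the particle value, for every $N$, with $\hat d_t=\TV(O(\cdot|x^I_{t+1}),O_s(\cdot|x^I_{t+1}))$.

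\section{Conclusions}
We bounded the CVaR value of a POMDP under simplifications that change the beliefs, by comparing stop-loss functions in place of CDFs. The TV bounds are exact given the law of the simplified return and the error budget. The Hellinger-type bounds are exact given the simplified value and the angle, for $\alpha\le1/2$. More information about a particular model can give narrower intervals. Two limitations remain. We have not determined the optimal Hellinger-type bound for $1/2<\alpha<1$, and the estimated bounds require local error bounds to be available along the rollouts.

\appendix
\section{Appendix}

\subsection{Proofs of section \ref{sec:problem}}\label{app:problem}
\begin{proof}[Proof of Theorem \ref{thm:limits}]
The state is a fixed hidden bit $\xi$, the cost is $\xi$, and all observations after $z_1$ are constant. The return in each model is $H$ times its posterior probability of $\xi=1$.

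1. Let $\xi$ be fair. The simplified $z_1$ is an independent fair bit, and the original $z_1$ equals $\xi$ with probability $1/2+\zeta$. Then $d_0=\zeta$. The simplified posterior is $1/2$, and the original one is $1/2\pm\zeta$ with equal probabilities. The two belief laws are mutually singular, and all the claims follow.

2. Let $P(\xi=1)=p\in(\alpha,1)$. The simplified sensor gives $z_1=1$ with probability $\alpha/p$ in both states. The original sensor does the same if $\xi=1$, and never gives $z_1=1$ if $\xi=0$. Then $d_0=\alpha(1-p)/p$ and $R^s=pH$. Also $R=H$ with probability $\alpha$, so $Q(\alpha)=H$. For $p$ close to $1$ we have $Md_0<\alpha$, and the right side of \eqref{eq:old} becomes $H(p+(1-p)Md_0/\alpha)<H$.
\end{proof}
In the second example $Q(\alpha)-Q_s(\alpha)=p\,\varepsilon/\alpha$. The constant in Theorem \ref{thm:main} is thus optimal even when only the observation model is simplified.

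\subsection{Proofs of section \ref{sec:cvar}}\label{app:cvar}
\begin{theorem}\label{thm:phi}
For every $P$ and $l\in[0,\Gamma]$, the function $\phi$ in \eqref{eq:phi} satisfies
\[
-l\le\phi\le\Gamma-l\quad P\text{-a.s.},\qquad
\E_P\phi^2\le(\Gamma-l)\,\E_P\bigl[R^P1_{R^P>l}\bigr].
\]
\end{theorem}
\begin{proof}
Let $\mathcal F_0$ be trivial, and write $\E_t=\E_P[\cdot|\mathcal F_t]$. In this proof,
\[
m_t=\E_tc_t,\quad r_t=\sum_{j\le t}m_j,\quad R=r_n,\quad w=1_{R>l},\quad w_t=\E_tw,\quad\Gamma_t=\sum_{j>t}\gamma_j .
\]
Put $k_t=r_t+\Gamma_t-l$. This process is adapted, $k_0=\Gamma-l$, $k_n=R-l$, and $k_{t-1}-k_t=\gamma_t-m_t\ge0$. On $\{k_t\le0\}$ we have $R\le l$, and hence $w_j=0$ for all $j\ge t$.

\textbf{Range.} Since $w_t(c_t-m_t)\ge-m_t$, we have $\phi\ge(R-l)^+-R\ge-l$. In the other direction,
\[
w_t(c_t-m_t)\le(k_{t-1}-k_t)1_{k_t>0}\le k_{t-1}^+-k_t^+ .
\]
Summing over $t$ and adding $(R-l)^+=k_n^+$ gives $\phi\le\Gamma-l$.

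\textbf{Second moment.} Define
\[
\phi_t=(R-l)^++\sum_{j>t}w_j(c_j-m_j),\qquad A_t=\E_t\Bigl[w\sum_{j>t}m_j\Bigr].
\]
We prove by backward induction that
\begin{equation}\label{eq:ind}
\E_t\phi_t^2\le k_t^+A_t\quad\text{on }\{r_t\le l\}.
\end{equation}
For $t=0$ this is the claim. For $t=n$ both sides vanish. Assume \eqref{eq:ind} for some $t\ge1$. Since $A_{t-1}=\E_{t-1}[w_tm_t+A_t]$, it suffices to show that
\[
\E_t\phi_{t-1}^2\le k_{t-1}^+(w_tm_t+A_t)\quad\text{on }\{r_{t-1}\le l\}.
\]
We split this event into three $\mathcal F_t$-measurable cases.

(a) If $k_t\le0$, then $\phi_{t-1}=0$.

(b) Suppose $k_t>0$ and $r_t\le l$. We have $\phi_{t-1}=\phi_t+w_t(c_t-m_t)$, $\E_t(c_t-m_t)^2\le(\gamma_t-m_t)m_t$ and $w_t^2\le w_t$. By Minkowski's inequality, \eqref{eq:ind} and Cauchy--Schwarz,
\[
\sqrt{\E_t\phi_{t-1}^2}\le\sqrt{k_tA_t}+\sqrt{(\gamma_t-m_t)\,w_tm_t}\le\sqrt{k_{t-1}(A_t+w_tm_t)} .
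\]

(c) Suppose $r_t>l$. Then $w=w_j=1$ for $j\ge t$. Hence $\phi_{t-1}=W-u$, where $W=\sum_{j\ge t}c_j\in[0,\Gamma_{t-1}]$ and $u=l-r_{t-1}\in[0,m_t)$. Let $M=\E_tW=m_t+A_t$, so that $M\ge u$. Then
\[
\E_t(W-u)^2\le\Gamma_{t-1}M-2uM+u^2\le(\Gamma_{t-1}-u)M=k_{t-1}(m_t+A_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:tv} and \ref{thm:angle}]
Assume $P_0\ne P_1$, and put $\theta=\theta(P_0,P_1)\in(0,\pi/2]$. In Theorem \ref{thm:tv} it suffices to treat $l\in[0,\Gamma]$, because the difference is constant for $l\le0$ and zero for $l\ge\Gamma$.

\textbf{Removing atoms.} Adjoin a variable $U$ that is independent and uniform on $[0,1]$ under both measures. Add a last stage with $\mathcal F_{n+1}=\mathcal F_n\vee\sigma(U)$, $c_{n+1}=\eta U$ and $\gamma_{n+1}=\eta$. The two distances are unchanged, while $\Gamma$ and the returns change by at most $\eta$. It suffices to prove the theorems for this extension and let $\eta\downarrow0$. We keep the original notation for the extension.

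\textbf{Two paths.} Let $\mu=(P_0+P_1)/2$ and $p_i=dP_i/d\mu$, so $p_0+p_1=2$. For $\lambda\in[0,1]$ let $P_\lambda$ have one of the densities
\begin{equation}\label{eq:paths}
p_\lambda=(1-\lambda)p_0+\lambda p_1
\qquad\text{or}\qquad
p_\lambda=\Bigl(\frac{\sin((1-\lambda)\theta)\sqrt{p_0}+\sin(\lambda\theta)\sqrt{p_1}}{\sin\theta}\Bigr)^2 .
\end{equation}
On the second path, $\sqrt{p_\lambda}$ moves along a great circle of the unit sphere of $L^2(\mu)$ at speed $\theta$. On both paths, $p_\lambda$ and its $\lambda$-derivative $\dot p_\lambda$ are uniformly bounded. Since $\max(p_0,p_1)\ge1$, the density $p_\lambda$ is also bounded away from zero for $\lambda$ in a compact subset of $(0,1)$. In particular, $P_\lambda$ is equivalent to $\mu$ for $0<\lambda<1$. The densities do not depend on $U$, so $R_\lambda\triangleq R^{P_\lambda}$ has no atoms under $P_\lambda$.

\textbf{The derivative.} Bayes' formula gives
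\[
m_t^\lambda\triangleq\E_{P_\lambda}[c_t|\mathcal F_t]=\frac{\E_\mu[c_tp_\lambda|\mathcal F_t]}{\E_\mu[p_\lambda|\mathcal F_t]} .
\]
The density $p_\lambda$ is a linear combination of $p_0$, $p_1$ and $\sqrt{p_0p_1}$ with smooth coefficients. Fixing versions of finitely many conditional expectations therefore makes $m_t^\lambda$ smooth in $\lambda\in(0,1)$ outside one null set. With $\sigma_\lambda=\dot p_\lambda/p_\lambda$, the quotient rule gives
\[
\dot m_t^\lambda=\E_{P_\lambda}[(c_t-m_t^\lambda)\sigma_\lambda|\mathcal F_t],
\]
which is bounded locally uniformly in $\lambda$. Put $S(\lambda,l)=\int(R_\lambda-l)^+p_\lambda\,d\mu$. Since $\mu(R_\lambda=l)=0$, dominated convergence yields
\begin{equation}\label{eq:der}
\partial_\lambda S(\lambda,l)=\E_{P_\lambda}[(R_\lambda-l)^+\sigma_\lambda]+\sum_t\E_{P_\lambda}[1_{R_\lambda>l}\,\dot m_t^\lambda]=\E_{P_\lambda}[\phi\,\sigma_\lambda],
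\end{equation}
where $\phi$ is \eqref{eq:phi} for $P_\lambda$. The last equality follows by conditioning the indicator on $\mathcal F_t$.

The function $S(\cdot,l)$ is continuous on $[0,1]$, uniformly in $l\in[0,\Gamma]$. In the interior this follows from \eqref{eq:der}. At $\lambda=0$,
\[
|S(\lambda,l)-S(0,l)|\le\Gamma\|p_\lambda-p_0\|_{L^1(\mu)}+\E_{P_0}|R_\lambda-R_0|\to0,
\]
because $m_t^\lambda\to m_t^0$ on $\{\E_\mu[p_0|\mathcal F_t]>0\}$, a set of full $P_0$-measure. The endpoint $\lambda=1$ is symmetric.

\textbf{Theorem \ref{thm:tv}.} On the first path, \eqref{eq:der} equals $\int\phi\,d(P_1-P_0)$. By Theorem \ref{thm:phi}, $\phi$ lies $\mu$-a.e. in an interval of length $\Gamma$. Hence $|\partial_\lambda S|\le\Gamma\,\TV(P_0,P_1)$, and integration over $\lambda$ proves the theorem.

\textbf{Theorem \ref{thm:angle}.} Use the second path, on which $\E_{P_\lambda}\sigma_\lambda=0$ and $\E_{P_\lambda}\sigma_\lambda^2=4\theta^2$. By \eqref{eq:cvar},
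\[
\Lambda(\lambda)\triangleq\Lambda_{P_\lambda}=\min_{l\in[0,\Gamma]}\{\alpha l+S(\lambda,l)\},
\]
so $\Lambda$ is continuous on $[0,1]$. Fix $\lambda\in(0,1)$. As $R_\lambda$ has no atoms, $0<\Lambda<\Gamma$, and some minimizer $l$ satisfies $P_\lambda(R_\lambda>l)=\alpha$. For this $l$ we have $\E_{P_\lambda}[R_\lambda1_{R_\lambda>l}]=\Lambda$ and $\E_{P_\lambda}\phi=\Lambda-\alpha l$. Theorem \ref{thm:phi} gives
\begin{equation}\label{eq:var}
\Var_{P_\lambda}\phi\le(\Gamma-l)\Lambda-(\Lambda-\alpha l)^2=\Lambda(\Gamma-\Lambda)-(1-2\alpha)l\Lambda-\alpha^2l^2 .
\end{equation}
The same $l$ is feasible at nearby values of $\lambda$. By \eqref{eq:der} and Cauchy--Schwarz, the upper right Dini derivative therefore satisfies
\[
D^+\Lambda(\lambda)\le\partial_\lambda S(\lambda,l)\le2\theta\sqrt{\Var_{P_\lambda}\phi}.
\]
If $\alpha\le1/2$, then \eqref{eq:var} is at most $\Lambda(\Gamma-\Lambda)$, so $D^+\arcsin\sqrt{\Lambda/\Gamma}\le\theta$. For any $\alpha$, \eqref{eq:var} is at most $\Gamma\Lambda$, so $D^+\sqrt{\Lambda/\Gamma}\le\theta$. A continuous function on $[0,1]$ with $D^+\le\theta$ throughout $(0,1)$ increases by at most $\theta$. Exchanging $P_0$ and $P_1$ completes the proof.
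\end{proof}

\subsection{Proofs of section \ref{sec:value}}\label{app:value}
\begin{proof}[Proof of Theorem \ref{thm:stoploss}]
We replace one transition at a time, as in the simulation lemma \cite{KS}. Let $f$ be bounded and measurable on $[0,H]$. Given $h_t$, start the \emph{original} POMDP at time $t$ from the prior $b^s_t$, with the policy continuing from $h_t$. Let $R'$ be the sum of its belief costs at times $t+1,\dots,H$, and put $v_t(h_t)=\E f(r_t+R')$. Then $v_0=\E f(R)$ and $v_H=f(R^s)$, so
\begin{equation}\label{eq:tele}
\E f(R)-\E_sf(R^s)=\sum_{t=0}^{H-1}\E_s\bigl[v_t-\E_s[v_{t+1}|h_t]\bigr].
\end{equation}

Fix $h_t$, and define two laws $P_1,P_0$ of $(x_j,z_j)_{j=t+1}^H$. The first pair is drawn from $J$ under $P_1$ and from $J_s$ under $P_0$. Under both, the later pairs follow $T$, $O$ and $\pi$. Thus $\TV(P_0,P_1)=d_t$. Use the notation of Section \ref{sec:cvar} with $\sigma$-algebras $\sigma(z_{t+1:j})$, costs $c(x_j,a_j)$ and $\Gamma=H-t$. By definition,
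\[
v_t=\E_{P_1}f(r_t+R^{P_1}).
\]
Under $P_0$ and given $z_{t+1}$, the state $x_{t+1}$ has law $b^s_{t+1}$, and the rest of the path is the original POMDP started from this prior. The first term of $R^{P_0}$ is therefore $c(b^s_{t+1},a_{t+1})$, and the other terms are the belief costs of that POMDP. Hence
\[
\E_s[v_{t+1}|h_t]=\E_{P_0}f(r_t+R^{P_0}).
\]

Take $f(r)=(r-l)^+$. By Theorem \ref{thm:tv} with threshold $l-r_t$, these two expectations differ by at most $(H-t)d_t$. Both also lie in $[0,(r_t+H-t-l)^+]$. Substituting in \eqref{eq:tele} proves \eqref{eq:stoploss}.

If the state is observed, $R^{P_0}$ and $R^{P_1}$ are the same function $\sum_{j>t}c(x_j,a_j)$ of the path. For $f(r)=1_{r\le l}$ the two expectations then differ by at most $d_t$, and they are equal unless $r_t\le l<r_t+H-t$. This proves \eqref{eq:cdf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inserting \eqref{eq:stoploss} and $\E(R-l)^+\ge0$ in \eqref{eq:cvar} gives $L_s\le Q(\alpha)\le U_s$.

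For $l\in[0,H]$ we have $\E(Y^L_e-l)^+=(\E_s(R^s-l)^+-e)^+$. Since $G\le e$, it follows that
\[
L_s\ge\CVaR_\alpha(Y^L_e)\ge Q_s(\alpha)-e/\alpha .
\]
From $G\le e$ and $G(H)=0$ we get $U_s\le\min\{H,Q_s(\alpha)+e/\alpha\}$. It remains to identify this minimum. If $u^*\le1-\alpha$, then $\CVaR_\alpha(Y^U_e)=H$ and $\alpha(H-Q_s(\alpha))=\int_{1-\alpha}^1(H-q)\le e$. If $u^*>1-\alpha$, then $\CVaR_\alpha(Y^U_e)=Q_s(\alpha)+e/\alpha$, and this is at most $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $q$ be the quantile function of $\nu$. Both constructions have a single action.

1. Let $q'$ be any quantile function with values in $[0,H]$. The first transition draws a state $(u,\xi)$, which then stays fixed. Here $u$ is uniform on $(0,1)$ and observed, and the cost is the hidden bit $\xi$. Given $u$, the bit has mean $q(u)/H$ in the simplified model and $q'(u)/H$ in the original one. Then $R^s=q(u)$ and $R=q'(u)$. Also $d_0=\int|q-q'|/H$ and $d_t=0$ for $t\ge1$, so $\varepsilon=\int|q-q'|$.

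This integral is at most $e$ when $q'$ is the quantile function of $Y^L_e$ or of $Y^U_e$, or a convex combination of the two. CVaR is linear in the quantile function, so the whole interval is attained. Theorem \ref{thm:main} excludes all other values.

2. The state is $(u,v,\xi)$, only $u$ is observed, and the cost is $\xi$. Initially $(u,v)$ is uniform on the unit square and $\xi=1_{v<q(u)/H}$. The simplified state never moves. The set $\{u>1-\alpha,\ v\ge q(u)/H\}$ has area $\alpha(1-Q_s(\alpha)/H)$, so it contains disjoint sets $E_t$ of areas $e_t$. In the original model, the transition from time $t$ sets $\xi=1$ if $(u,v)\in E_t$, and changes nothing otherwise.

Then $\E_sd_t=e_t$. The difference $R-q(u)$ vanishes for $u\le1-\alpha$ and has mean $\sum_t(H-t)e_t=\varepsilon$. Therefore $Q(\alpha)\ge\E[R\,|\,u>1-\alpha]=Q_s(\alpha)+\varepsilon/\alpha$. Theorem \ref{thm:main} gives equality.
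\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hell}]
Apply Theorem \ref{thm:angle} to the two path laws, with $\mathcal F_t=\sigma(h_t)$, $c_t=c(x_t,a_t)$ and $\Gamma=H$. Together with $0\le Q,Q_s\le H$, this gives the inequalities in parts 1 and 2.

For attainment, let $\vartheta'\in[0,\arcsin\sqrt\alpha]$ satisfy $|\vartheta'-\vartheta|\le\theta$. The first transition draws an observed bit, which stays fixed and equals the cost. Its mean is $\sin^2\vartheta$ in the simplified model and $\sin^2\vartheta'$ in the original one. The angle between the path laws is $|\vartheta'-\vartheta|$. Both means are at most $\alpha$, so the two values are $(H/\alpha)\sin^2\vartheta$ and $(H/\alpha)\sin^2\vartheta'$.

For part 3, let $\theta_0$ be the exact angle between the path laws $P$ and $P_s$. Since $\cos\theta_0\le e^{-\theta_0^2/2}$ on $[0,\pi/2]$, we have $\theta_0^2\le-2\ln\int\sqrt{dP\,dP_s}$. By Jensen's inequality this is at most $\mathrm{KL}(P_s\|P)$, which equals the stated sum by the chain rule. Alternatively, integrating out the transitions from last to first gives $\int\sqrt{dP\,dP_s}\ge\rho^H$.
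\end{proof}

\subsection{Proofs of section \ref{sec:est}}\label{app:est}
\begin{proof}[Proof of Theorem \ref{thm:sample}]
Let $\ell=\ln(4/\delta)$ and $\beta=\sqrt{2\ell/(\alpha C)}$. The last term of the bound is $3H\beta/\sqrt2$. It exceeds $H$ if $\beta>1/2$, so assume $\beta\le1/2$.

We use two standard inequalities for the mean $\bar W$ of $n$ i.i.d. copies of $W$ \cite[Chapter 2]{BLM}.
\begin{enumerate}
\item[(i)] If $|W-\E W|\le b$, then $\bar W-\E W\le\sqrt{2\ell\,\Var(W)/n}+b\ell/(3n)$ with probability at least $1-e^{-\ell}$. The same holds for $\E W-\bar W$.
\item[(ii)] If $W\ge0$, then $\E W-\bar W\le\sqrt{2\ell\,\E W^2/n}$ with probability at least $1-e^{-\ell}$.
\end{enumerate}

\textbf{The simplified value.} Let $l^*\in[0,H]$ be a $(1-\alpha)$-quantile of $R^s$. Let $w=w(R^s)\in[0,1]$ equal $1$ above $l^*$ and $0$ below $l^*$, with $\E_sw=\alpha$. Then $\E_s[wR^s]=\alpha Q_s(\alpha)$. We have $(R^s-l)^+\ge w\,(R^s-l)$, and the right side is affine in $l$. Hence
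\[
\min_{l\in\{0,H\}}\Bigl\{l+\frac1{\alpha C}\sum_iw(R^s_i)(R^s_i-l)\Bigr\}\le\hat Q\le l^*+\frac1{\alpha C}\sum_i(R^s_i-l^*)^+ .
\]
The expressions for $l=0$, $l=H$ and $l^*$ each have mean $Q_s(\alpha)$. Their summands lie in intervals of length $H$ and have second moment at most $\alpha H^2$. By (i), with probability at least $1-3\delta/4$,
\[
|\hat Q-Q_s(\alpha)|\le H(\beta+\beta^2/6).
\]

\textbf{The error budget.} Let $W=\sum_{t<H}(H-t)\hat d_t\in[0,H^2]$. Put $y=\E W/(\alpha H)$ and $\hat y=\hat\varepsilon/(\alpha H)$. Apply (ii) with $n=CH$ and $\E W^2\le H^2\E W$. With probability at least $1-\delta/4$,
\[
\hat y\ge y-\beta\sqrt y\ge\min\{y,1\}-\beta .
\]
Since $\E W\ge\varepsilon$, Theorem \ref{thm:main} then gives
\[
|Q(\alpha)-Q_s(\alpha)|\le H\min\{y,1\}\le\hat\varepsilon/\alpha+H\beta .
\]
Adding the two bounds proves the first claim, because $2\beta+\beta^2/6\le25\beta/12<3\beta/\sqrt2$. The second claim follows on the same event from part 2 of Theorem \ref{thm:hell}.
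\end{proof}

\end{document}
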